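# EXISTENCE AND NONEXISTENCE OF LIMIT LAWS FOR THE FUNCTIONAL REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

We ask when the Tikhonov estimator of a functional slope, centered at the true slope and with vanishing regularization, has a nondegenerate limit law in the norm topology. The errors are centered and independent of the regressor. Among models with a finite error moment of order $p\in[1,2]$ and a finite regressor moment of order $q>0$, one with such a limit exists if and only if $1/p+1/q>1$. In particular there is none, whatever the slope, when both second moments are finite; this answers a question of Ruymgaart, Wang, Wei and Yu. For errors in a normal domain of attraction of index $\alpha\in(1,2]$, we find the exact Sobolev smoothness, and for $\alpha<2\le q$ the exact class of covariance operators, for which a suitable regressor exists.

*AMS subject classifications:* Primary 62R10, 60B12; secondary 60E07, 62J07.

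*Keywords and phrases:* Functional regression, Tikhonov regularization, weak convergence, stable laws, lower bounds.

## 1. Introduction

Consider the model $\eta=\beta+\langle X,f\rangle+\varepsilon$, where $X$ takes values in an infinite dimensional Hilbert space $\mathbb H$ and is not concentrated on a hyperplane, and $\varepsilon$ is centered, nonconstant and independent of $X$. Inference about $f$ would be most direct if the Tikhonov estimator $\widehat f_\delta$ satisfied

$$a_n(\widehat f_{\delta(n)}-f)\xrightarrow{d}\mathcal H\quad\text{in }\mathbb H,\qquad a_n\to\infty,\quad\delta(n)\to0,\tag{1.1}$$

with a nondegenerate limit. Ruymgaart *et al.* (2011) obtained a limit law for fixed $\delta$, with centering at a regularized slope. In their Section 4.1 they ask whether (1.1) is possible. They argue that it is not for $f=0$, and leave open whether the terms of the estimation error might cancel for $f\ne0$. In this paper that question is settled, and the exact limits of the negative answer are determined.

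The first part (Section 4) concerns regressors with $\mathbb E\|X\|^2<\infty$, mean $\mu$ and covariance operator $\Sigma$. If the errors have finite variance, every limit in (1.1) is constant. For arbitrary errors, a nonconstant limit must be stable with an index $\alpha\in[1,2)$, and

$$\mathbb E\|\Sigma^{-1}(X-\mu)\|^\alpha<\infty.\tag{1.2}$$

For errors in the normal domain of attraction of index $\alpha\in(1,2)$, this condition is also sufficient for a nonconstant limit at some slope. Although $\Sigma^{-1}$ is unbounded, (1.2) can hold. A regressor with covariance $\Sigma$ and a moment of order $q\ge2$ that satisfies it exists precisely when

$$\operatorname{tr}\Sigma^r<\infty,\qquad r=\frac{\alpha+q-\alpha q}{q-\alpha}.\tag{1.3}$$

Under the customary fourth moment condition the critical index is therefore $\alpha=4/3$.

The second part (Section 5) allows any moment order $q>0$, and errors in the normal domain of attraction of index $\alpha\in(1,2]$. There is a regressor with $\mathbb E\|X\|^q<\infty$ for which one choice of $a_n,\delta(n)$ gives a nondegenerate limit for all slopes of Sobolev smoothness $s$ if and only if

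$$\frac{\alpha q}{\alpha+q}+\frac{\alpha-1}{\alpha s}<1.\tag{1.4}$$

For instance, with errors of finite variance, $s=2$ and a suitable integrable regressor, $\sqrt n(\widehat f_{\delta(n)}-f)$ has a nondegenerate Gaussian limit in $\mathbb H$. If the errors are normal and (1.4) fails, no estimator is $\sqrt n$-consistent uniformly on the Sobolev ball. The regressors in the positive results are necessarily far from Gaussian (Remark 4.1).

We end with some comments on earlier work. The closest results are the impossibility theorems of Cardot *et al.* (2007) and, for functional responses, Crambes & Mas (2013). They concern estimators that discard the small sample eigenvalues, and assume finite error variance and at least four moments of $X$. Kutta *et al.* (2022) avoid the obstruction by studying scalar measures of deviation. For heavy tails, Kokoszka *et al.* (2019) prove consistency without a fourth moment of $X$, and Peng *et al.* (2024) give rates for Huber regression. That heavy tailed regressors can speed up least squares is classical in finite dimension (Kanter & Steiger (1974)). We know of no earlier example of (1.1) with a nondegenerate limit, and of no counterpart of the criteria (1.2)–(1.4). The tools in Section 3 are standard.

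## 2. Preliminaries and description of the model

### 2.1. The model and the estimator

The space $\mathbb H$ is real and separable, with an orthonormal basis $e_1,e_2,\dots$. We write $f_k=\langle f,e_k\rangle$, and $P_m$ for the projection onto the span of $e_1,\dots,e_m$. A random element $\mathcal H$ is *nondegenerate* if $\langle\mathcal H,u\rangle$ is nonconstant for every $u\neq0$. The letters $c,C$ denote positive constants that may change from line to line. The following holds throughout.

**Assumption 2.1.** The regressor $X$ is nondegenerate. The error $\varepsilon$ is independent of $X$, integrable and nonconstant, and $\mathbb E\varepsilon=0$.

The next assumption is made only where indicated.

**Assumption 2.2.** For some $\alpha\in(1,2]$ and independent copies $\varepsilon_i$ of $\varepsilon$, the sums $n^{-1/\alpha}\sum_{i\le n}\varepsilon_i$ converge in distribution to a nonconstant limit. We then write $\nu=1-1/\alpha$.

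For $\alpha=2$ this means that $v^2=\mathbb E\varepsilon^2<\infty$.

Given $n$ independent copies $(X_i,\eta_i)$ of $(X,\eta)$, let $\widehat\Sigma=n^{-1}\sum_i(X_i-\bar X)\otimes(X_i-\bar X)$ and

$$\widehat f_\delta=(\delta I+\widehat\Sigma)^{-1}\frac1n\sum_{i=1}^n\eta_i(X_i-\bar X),\qquad\delta>0.\tag{2.1}$$

This estimator satisfies

$$(\delta I+\widehat\Sigma)(\widehat f_\delta-f)=S_n-\delta f,\qquad S_n=\frac1n\sum_{i=1}^n\varepsilon_i(X_i-\bar X).\tag{2.2}$$

Unless stated otherwise, $a_n$ and $\delta=\delta(n)$ in (1.1) are nonrandom and positive.

### 2.2. A class of regressors

**Example 2.1.** Let $K$ take the value $k\in\{0,1,\dots\}$ with probability $p_k>0$, where $p_0=1/2$, and let $\zeta$ be an independent symmetric sign. For numbers $\rho_k>0$ put

$$X=\zeta\rho_Ke_K\quad\text{if }K\ge1,\qquad X=0\quad\text{if }K=0.\tag{2.3}$$

This regressor is nondegenerate. In $L^2(0,1)$ with the cosine basis it is a single wave, whose amplitude depends on its random frequency.

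## 3. A review of some relevant facts on stable limits

In this section Assumption 2.2 holds. For domains of attraction we refer to Feller (1971, Chapter XVII), and for symmetrization and Lévy's inequalities to Ledoux & Talagrand (1991).

For nonrandom $w_1,\dots,w_n\in\mathbb H$ write $|w|_\alpha=(\sum_i\|w_i\|^\alpha)^{1/\alpha}$. We compare $\|\sum\varepsilon_iw_i\|$ with $|w|_\alpha$.

If $\alpha<2$, then $x^\alpha\mathbb P\{|\varepsilon|>x\}$ has a finite positive limit as $x\to\infty$. For every $\alpha\in(1,2]$ it follows that

$$\mathbb E\varepsilon^21\{|\varepsilon|\le x\}\le Cx^{2-\alpha},\qquad\mathbb E|\varepsilon|1\{|\varepsilon|>x\}\le Cx^{1-\alpha},\qquad x>0.\tag{3.1}$$

Split $\varepsilon_i$ at the level $1/\|w_i\|$ and center both parts. This splits $\sum\varepsilon_iw_i$ into two sums. By (3.1), the second moment of the norm of the first and the first moment of the norm of the second are at most $C|w|_\alpha^\alpha$. Hence $\mathbb P\{\|\sum\varepsilon_iw_i\|>1\}\le C|w|_\alpha^\alpha$.

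For the opposite direction let $|w|_\alpha=1$, and let $\tilde\varepsilon_i$ be the difference of $\varepsilon_i$ and an independent copy. If $\alpha<2$, then $\mathbb P\{|\tilde\varepsilon_i|>x\}\ge cx^{-\alpha}$ for $x\ge1$. Lévy's inequality gives

$$1-e^{-c}\le\mathbb P\{\max_i\|\tilde\varepsilon_iw_i\|>1\}\le2\,\mathbb P\Big\{\Big\|\sum\tilde\varepsilon_iw_i\Big\|>1\Big\}\le4\,\mathbb P\Big\{\Big\|\sum\varepsilon_iw_i\Big\|>\tfrac12\Big\}.$$

If $\alpha=2$, choose $L$ so that $\varepsilon_i^*=\tilde\varepsilon_i1\{|\tilde\varepsilon_i|\le L\}$ has variance $\sigma^2>0$. The norm of $\sum\varepsilon_i^*w_i$ has second moment $\sigma^2$ and fourth moment at most $3L^4$. By the Paley–Zygmund inequality it exceeds $\sigma/2$ with probability at least $c$. Since $2\varepsilon_i^*-\tilde\varepsilon_i$ is distributed as $\tilde\varepsilon_i$, that probability is at most $4\mathbb P\{\|\sum\varepsilon_iw_i\|>\sigma/4\}$. Rescaling yields the following.

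**Lemma 3.1.** Under Assumption 2.2 there are $C,\kappa>0$, depending only on the law of $\varepsilon$, such that for $|w|_\alpha>0$ and $t>0$

$$\mathbb P\Big\{\Big\|\sum\varepsilon_iw_i\Big\|>t\Big\}\le Ct^{-\alpha}|w|_\alpha^\alpha,\qquad\mathbb P\Big\{\Big\|\sum\varepsilon_iw_i\Big\|>\kappa|w|_\alpha\Big\}\ge\kappa.\tag{3.2}$$

The lemma will mostly be applied conditionally on the regressors.

Let $\chi$ be the characteristic function of $\varepsilon$, and $e^{-\Lambda}$ that of the limit in Assumption 2.2. Then $\operatorname{Re}\Lambda(t)=c|t|^\alpha$ and $n\{1-\chi(tn^{-1/\alpha})\}\to\Lambda(t)$. Moreover $|1-\chi(t)|\le C|t|^\alpha$, by (3.1) and $\mathbb E\varepsilon=0$.

Let $Y,Y_1,Y_2,\dots$ be iid in $\mathbb H$, independent of the errors, with $\mathbb E\|Y\|^\alpha<\infty$. By dominated convergence the characteristic functional of $n^{-1/\alpha}\sum\varepsilon_iY_i$ converges. By (3.2), the image of this sum under $I-P_m$ has norm above $t$ with probability at most $Ct^{-\alpha}\mathbb E\|(I-P_m)Y\|^\alpha$, uniformly in $n$. This gives tightness, and hence the next result.

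**Lemma 3.2.** Under Assumption 2.2, for such $Y_i$ we have $n^{-1/\alpha}\sum_{i\le n}\varepsilon_iY_i\xrightarrow{d}\mathcal S_Y$ in $\mathbb H$, where $\mathcal S_Y$ is $\alpha$-stable with

$$\mathbb Ee^{i\langle\mathcal S_Y,u\rangle}=\exp\{-\mathbb E\Lambda(\langle Y,u\rangle)\}.\tag{3.3}$$

In particular $\langle\mathcal S_Y,u\rangle$ is constant only if $\langle Y,u\rangle=0$ a.s.

## 4. Asymptotics for regressors with a covariance operator

Throughout this section $\mathbb E\|X\|^2<\infty$ and $\xi=X-\mu$. The $e_k$ are eigenvectors of $\Sigma$, with eigenvalues $\lambda_k>0$. We set $\|\Sigma^{-1}x\|=\infty$ for $x$ outside the range of $\Sigma$.

By the law of large numbers $\widehat\Sigma\to\Sigma$ in operator norm. Hence (1.1) and (2.2) imply

$$a_n(S_n-\delta(n)f)\xrightarrow{d}\Sigma\mathcal H.\tag{4.1}$$

Thus the estimation error need not be decomposed, and the possibility of cancellation causes no difficulty. We also note that

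$$S_n=\frac1n\sum_{i=1}^n\varepsilon_i\xi_i-\bar\varepsilon\,\bar\xi,\qquad\bar\varepsilon\,\bar\xi=o_p(n^{-1/2}).\tag{4.2}$$

### 4.1. Errors with finite variance

Let $v^2<\infty$ and suppose that (1.1) holds. Here $\delta(n)$ may be random, because (4.1) only requires $\delta(n)\to0$ in probability. Pass to a subsequence along which $a_n/\sqrt n\to a\in[0,\infty]$.

The sequence $\sqrt nS_n$ has a centered Gaussian limit with covariance $v^2\Sigma$. Taking inner products in (4.1) with vectors $u\perp f$, we find that $a<\infty$, and that $\langle\mathcal H,\Sigma u\rangle$ is centered normal with variance

$$a^2v^2\langle u,\Sigma u\rangle\ge a^2v^2\|\Sigma u\|^2/\|\Sigma\|.$$

The space $\{\Sigma u:u\perp f\}$ is infinite dimensional and so contains an orthonormal sequence $h_j$. By Bessel's inequality $\langle\mathcal H,h_j\rangle\to0$ a.s., which forces $a=0$. Consequently $a_nS_n\to0$ in probability and $-a_n\delta(n)f\xrightarrow{d}\Sigma\mathcal H$. This answers the question of Ruymgaart *et al.* (2011).

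**Theorem 4.1.** Let $\mathbb E\|X\|^2<\infty$ and $\mathbb E\varepsilon^2<\infty$. For every $f\in\mathbb H$, every limit in (1.1) is constant. If $\delta(n)$ may depend on the data and tends to zero in probability, then $\Sigma\mathcal H$ is a.s. a multiple of $f$, so that $\mathcal H$ is concentrated on a line.

### 4.2. A necessary condition for arbitrary errors

Now let the errors satisfy only Assumption 2.1, and suppose that (1.1) holds with $\mathcal H$ nonconstant. We derive (1.2) in three steps.

*Step 1: the limit is stable.* Let $\phi_u$ be the characteristic function of $\varepsilon\langle\xi,u\rangle$. For $u\ne0$ this variable is nonconstant, so $|\phi_u(t)|\le1-ct^2$ near zero. If $a_n/\sqrt n\to\infty$ along a subsequence, then (4.1) and (4.2) would give $|\phi_u(n^{-1/2})|^n\to1$ along it, which is impossible. Hence $a_n=O(\sqrt n)$, and with $b_n=n/a_n$,

$$\frac1{b_n}\sum_{i=1}^n\varepsilon_i\xi_i-a_n\delta(n)f\xrightarrow{d}\Sigma\mathcal H.\tag{4.3}$$

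So $\Sigma\mathcal H$ is stable, and so is $\mathcal H$, because $\Sigma$ is one-to-one.

Choose $u_0$ with $\langle\Sigma\mathcal H,u_0\rangle$ nonconstant. Then $\varepsilon\langle\xi,u_0\rangle$ is attracted to a stable law of some index $\alpha\le2$, and $b_n$ varies regularly with exponent $1/\alpha$. Since $b_n=o(n)$, we have $\alpha\ge1$. The norming determines the index, so for every $u$

$$|\mathbb Ee^{it\langle\Sigma\mathcal H,u\rangle}|=e^{-|t|^\alpha\Psi(u)},\qquad0\le\Psi(u)<\infty,\quad\Psi(u_0)>0.\tag{4.4}$$

*Step 2: identification of $\Psi$.* For regularly varying errors one could use the lemma of Breiman (1965). Regular variation of a product need not pass to its factors, however (Jacobsen *et al.* (2009)), so we use an averaging argument.

By (4.3) and (4.4), $n\{1-|\phi_u(t/b_n)|^2\}\to2|t|^\alpha\Psi(u)$, locally uniformly in $t$. As $\varepsilon\langle\xi,u\rangle$ is centered, $1-\phi_u(t)=o(t)$. Hence $n|1-\phi_u(t/b_n)|^2=o(a_n^2/n)=o(1)$, again locally uniformly. Put $\psi_n(t)=n\mathbb E\{1-\cos(t\varepsilon/b_n)\}$. The identity $1-|z|^2=2\operatorname{Re}(1-z)-|1-z|^2$ now gives

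$$\mathbb E\psi_n(t\langle\xi,u\rangle)\to|t|^\alpha\Psi(u),\quad\text{locally uniformly in }t.\tag{4.5}$$

Take $u=u_0$, average (4.5) over $t\in[0,\tau]$, and use $1-(\sin y)/y\ge\min(1,y^2)/7$. Restrict the expectation to an event $\{|\langle\xi,u_0\rangle|\ge x_0\}$ of positive probability, where $x_0>0$. After rescaling $\tau$ we obtain

$$\limsup_n\,n\,\mathbb E\min\{1,(\tau\varepsilon/b_n)^2\}\le C\tau^\alpha,\qquad\tau>0.$$

Since $1-\cos y\le2\min(1,y^2)$, it follows that

$$\limsup_n\sup_{|t|\le\tau}\psi_n(t)\le C\tau^\alpha,\qquad\sup_n\psi_n(t)\le C(1+t^2).\tag{4.6}$$

The function $\psi_n^{1/2}(t)$ is a multiple of the $L^2$ norm of $1-e^{it\varepsilon/b_n}$. It is therefore continuous, even and subadditive, and by (4.6) the family $\{\psi_n^{1/2}\}$ is equicontinuous. Along a subsequence, $\psi_n$ converges pointwise to a continuous even function $\psi$ with $0\le\psi(t)\le C|t|^\alpha$. Dominated convergence in (4.5) gives $\mathbb E\psi(t\langle\xi,u\rangle)=|t|^\alpha\Psi(u)$.

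In terms of the bounded function $\ell(y)=e^{-\alpha y}\psi(e^y)$ this reads

$$\Psi(u)=\mathbb E\big[|\langle\xi,u\rangle|^\alpha\,\ell(y+\log|\langle\xi,u\rangle|)\big],\qquad y\in\mathbb R,$$

where the integrand is zero if $\langle\xi,u\rangle=0$. Choose $R_j\to\infty$ such that the averages of $\ell$ over $[0,R_j]$ converge, say to $c_0$. The averages of every translate of $\ell$ have the same limit. Averaging over $y$ and using dominated convergence, we arrive at

$$\Psi(u)=c_0\,\mathbb E|\langle\xi,u\rangle|^\alpha,\qquad u\in\mathbb H.\tag{4.7}$$

Here $c_0>0$, because $\Psi(u_0)>0$.

*Step 3: the moment condition.* We use the Gaussian randomization familiar from the Sazonov–Minlos theorem. Let $G$ be an independent standard Gaussian vector in $P_m\mathbb H$, and put

$$Y^{(m)}=\Sigma^{-1}P_m\xi,\qquad W_m=\mathbb E\big(|\langle Y^{(m)},G\rangle|^\alpha\mid G\big).$$

By (4.4) and (4.7) with $u=\Sigma^{-1}G$,

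$$\mathbb Ee^{-t^2\|\mathcal H\|^2/2}\le\mathbb Ee^{-t^2\|P_m\mathcal H\|^2/2}=\mathbb Ee^{it\langle\mathcal H,G\rangle}\le\mathbb Ee^{-c_0t^\alpha W_m},\qquad t>0.\tag{4.8}$$

With $Z$ standard normal, Fubini's theorem and Minkowski's inequality give

$$\mathbb EW_m=\mathbb E|Z|^\alpha\,\mathbb E\|Y^{(m)}\|^\alpha,\qquad(\mathbb EW_m^2)^{1/2}\le(\mathbb E|Z|^{2\alpha})^{1/2}\,\mathbb E\|Y^{(m)}\|^\alpha.$$

By the Paley–Zygmund inequality, $\mathbb P\{W_m\ge\frac12\mathbb EW_m\}\ge c$ for all $m$. If $\mathbb E\|Y^{(m)}\|^\alpha\to\infty$, the left side of (4.8) would be at most $1-c$ for every $t>0$, although it tends to 1 as $t\downarrow0$. Monotone convergence therefore yields (1.2).

The value $\alpha=2$ is excluded, since $\mathbb E\|\Sigma^{-1}\xi\|^2=\sum\lambda_k^{-1}=\infty$. Hence $\varepsilon\langle\xi,u_0\rangle$ has no moment of order $p\in(\alpha,2]$, and by independence neither has $\varepsilon$. We have proved the following.

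**Theorem 4.2.** Let $\mathbb E\|X\|^2<\infty$, and suppose that (1.1) holds for some $f$ with a nonconstant limit. Then the limit is stable with an index $\alpha\in[1,2)$, condition (1.2) holds, and $\mathbb E|\varepsilon|^p=\infty$ for every $p>\alpha$.

For every $m$ we have $m=\mathbb E\langle Y^{(m)},\xi\rangle\le\mathbb E(\|\Sigma^{-1}\xi\|\,\|\xi\|)$. The last expectation is thus infinite. By Hölder's inequality,

$$\text{(1.2) and }\ \mathbb E\|X\|^q<\infty\quad\text{imply}\quad1/\alpha+1/q>1.\tag{4.9}$$

**Corollary 4.1.** Let $\mathbb E|\varepsilon|^p<\infty$ and $\mathbb E\|X\|^q<\infty$, where $q\ge2$ and $1/p+1/q\le1$. Then every limit in (1.1) is constant.

**Remark 4.1.** A common assumption, satisfied by Gaussian regressors, is $\mathbb E\langle\xi,e_k\rangle^4\le C\lambda_k^2$; see Hall & Horowitz (2007). By Hölder's inequality it implies $\mathbb E|\langle\xi,e_k\rangle|\ge c\lambda_k^{1/2}$. Then $\mathbb E\|\Sigma^{-1}\xi\|\ge c\sup_k\lambda_k^{-1/2}=\infty$, and no error law allowed by Assumption 2.1 produces a nonconstant limit.

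### 4.3. The asymptotic distribution

Let Assumption 2.2 hold with $\alpha<2$. By Lemma 3.2, applied to $\xi$, the index in Theorem 4.2 must be this $\alpha$.

Conversely, assume (1.2) and put $Y_i=\Sigma^{-1}\xi_i$, $R_\delta=(\delta I+\Sigma)^{-1}$ and $A_n=R_\delta(\widehat\Sigma-\Sigma)$. From (2.2) and (4.2),

$$(I+A_n)\,n^\nu(\widehat f_\delta-f)=R_\delta\Sigma\Big(n^{-1/\alpha}\sum_{i=1}^n\varepsilon_iY_i\Big)-(n^\nu\bar\varepsilon)R_\delta\bar\xi-n^\nu\delta R_\delta f.\tag{4.10}$$

Let $\delta\to0$ with $\delta\ge n^{-1/2}$. The contractions $R_\delta\Sigma$ and $\delta R_\delta$ converge to $I$ and $0$ respectively, uniformly on compact sets. By Lemma 3.2 the first term on the right converges in distribution to $\mathcal S_Y$. The second is $o_p(1)$, because $n^\nu\bar\varepsilon=O_p(1)$ and

$$\mathbb E\|R_\delta\bar\xi\|^2=(n\delta^2)^{-1}\mathbb E\|\delta R_\delta\xi\|^2\to0.$$

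For $f=0$ the third term vanishes. Also $\|A_n\|\le\|\widehat\Sigma-\Sigma\|/\delta=o_p(1)$ if $\delta$ tends to zero slowly enough. Thus (1.1) holds at $f=0$.

Suppose in addition that $\mathbb E\|X\|^4<\infty$, and take $\delta=n^{-1/2}$. In the Hilbert–Schmidt norm,

$$\mathbb E\Big\|R_\delta\frac1n\sum_{i=1}^n(\xi_i\otimes\xi_i-\Sigma)\Big\|_{HS}^2\le\mathbb E\big(\|\delta R_\delta\xi\|^2\|\xi\|^2\big)\to0.$$

The remaining part of $A_n$ has norm $\|R_\delta\bar\xi\|\,\|\bar\xi\|$, so again $\|A_n\|=o_p(1)$. By (4.9) we have $\alpha<4/3$, that is, $\nu<1/4$. For $f=\Sigma^{1/2}g$ the third term in (4.10) has norm at most $n^\nu\delta^{1/2}\|g\|\to0$. Together these facts give the following criterion.

**Theorem 4.3.** Let $\mathbb E\|X\|^2<\infty$ and let Assumption 2.2 hold with $\alpha<2$. A nonconstant limit in (1.1) exists for some $f,a_n,\delta(n)$ if and only if (1.2) holds. If (1.2) holds and $\mathbb E\|X\|^4<\infty$, then with $\delta(n)=n^{-1/2}$,

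$$n^{1-1/\alpha}(\widehat f_{\delta(n)}-f)\xrightarrow{d}\mathcal S_{\Sigma^{-1}\xi}\quad\text{for every }f\text{ in the range of }\Sigma^{1/2}.\tag{4.11}$$

### 4.4. The covariance operators that admit a limit

Fix $1<\alpha<2\le q<\infty$, and let $r$ be as in (1.3). The number $\theta=(1-r)/2$ lies in $[0,1)$ and satisfies $\theta/\alpha+(1-\theta)/q=1/2$. Suppose that (1.2) holds and $\mathbb E\|X\|^q<\infty$. From $\|\Sigma^{-\theta}\xi\|\le\|\Sigma^{-1}\xi\|^\theta\|\xi\|^{1-\theta}$ and Hölder's inequality,

$$\sum_k\lambda_k^r=\mathbb E\|\Sigma^{-\theta}\xi\|^2\le(\mathbb E\|\Sigma^{-1}\xi\|^\alpha)^{2\theta/\alpha}(\mathbb E\|\xi\|^q)^{2(1-\theta)/q}<\infty.$$

Conversely, let $\Sigma$ be positive, one-to-one and of finite trace, with $\sum\lambda_k^r<\infty$. Put $z_k=\min(\lambda_k/2,\,2^{-k}\lambda_k^2)$, and let $X'$ be the regressor (2.3) with

$$p_k=c\lambda_k^{(q+\alpha)/(q-\alpha)},\qquad p_k\rho_k^2=\lambda_k-z_k,\qquad k\ge1.$$

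The exponent exceeds 1, so $c$ can be chosen to make $\sum_{k\ge1}p_k=1/2$. Then $\rho_k\asymp\lambda_k^{-\alpha/(q-\alpha)}$, and

$$p_k\rho_k^q\asymp\lambda_k^r,\qquad p_k(\rho_k/\lambda_k)^\alpha\asymp\lambda_k^r.$$

Let $X''$ be an independent centered Gaussian element with covariance $\sum z_ke_k\otimes e_k$, so that $\mathbb E\|\Sigma^{-1}X''\|^2\le1$. The sum $X=X'+X''$ has covariance $\Sigma$, has a moment of order $q$, and satisfies (1.2). Because of the Gaussian term, $X$ has support $\mathbb H$ and $\Sigma^{-1}X$ is nondegenerate. Theorem 4.3 and Lemma 3.2 now yield the next result.

**Theorem 4.4.** Let Assumption 2.2 hold, with $1<\alpha<2\le q<\infty$, and let $\Sigma$ be positive, one-to-one and of finite trace. There is a regressor with covariance $\Sigma$ and $\mathbb E\|X\|^q<\infty$, for which (1.1) has a nonconstant limit for some $f,a_n,\delta(n)$, if and only if (1.3) holds. In that case the regressor can be chosen with full support and the limit nondegenerate. If $q\ge4$, (4.11) then holds as well.

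**Example 4.1.** Let $q=4$ and $\lambda_k\asymp k^{-4}$, as for the covariance of integrated Brownian motion. Condition (1.3) becomes $\alpha<12/11$.

## 5. The exact balance between moments and smoothness

From now on Assumption 2.2 holds with $\alpha\in(1,2]$, and $X$ need not have a covariance operator. The basis $(e_k)$ is arbitrary but fixed. For $s>0$, let $\mathbb W^s$ be the Hilbert space of all $f$ with $\|f\|_s^2=\sum k^{2s}f_k^2<\infty$. With $\gamma=\alpha q/(\alpha+q)$, condition (1.4) reads $\gamma+\nu/s<1$.

### 5.1. The asymptotic distribution in Example 2.1

Let $X$ be as in (2.3), take $\delta=n^{-2}$, and assume

$$\sum_{k\ge1}p_k^{1-\alpha}\rho_k^{-\alpha}<\infty,\qquad\sum_{k\ge1}p_k^{-2\nu}f_k^2<\infty.\tag{5.1}$$

Put $Y=\zeta e_K/(p_K\rho_K)$ if $K\ge1$, and $Y=0$ otherwise. The first condition says that $\mathbb E\|Y\|^\alpha<\infty$. It also implies $\sum\rho_k^{-2}<\infty$.

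Let $N_k$, $D_k$ and $F_k$ be the sums of $1$, $\zeta_i$ and $\zeta_i\varepsilon_i$, respectively, over $\{i\le n:K_i=k\}$. The estimator (2.1), together with an intercept $\widehat\beta$, minimizes $n^{-1}\sum(\eta_i-b-\langle X_i,g\rangle)^2+\delta\|g\|^2$ over $(g,b)$. Write $\Delta=\widehat\beta-\beta$, and for $k\ge1$

$$t_k=\frac{\rho_k}{N_k\rho_k^2+n\delta},\qquad\omega_k=\frac{n\delta f_k}{N_k\rho_k^2+n\delta}.$$

The normal equations, with sums over $k\ge1$, are

$$\langle\widehat f_\delta-f,e_k\rangle=t_kF_k-\Delta\,t_kD_k-\omega_k,\tag{5.2}$$

$$\Delta\Big(n-\sum_k\rho_kt_kD_k^2\Big)=\sum_i\varepsilon_i-\sum_k\rho_kt_kD_kF_k+\sum_k\rho_kD_k\omega_k.\tag{5.3}$$

We first treat the intercept. Since $|D_k|\le N_k$, we have $\rho_kt_k|D_k|\le1$. The bracket in (5.3) is therefore at least $N_0$, and $N_0/n\to1/2$ a.s. The first two terms on the right form a weighted sum of the errors, with weights that depend only on the regressors and are bounded by 2. By Lemma 3.1 this sum is $O_p(n^{1/\alpha})$. The last term is bounded by $n\delta\sum|f_k|/\rho_k\le C\|f\|/n$. Hence $\Delta=O_p(n^{-\nu})$.

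Each $t_kD_k$ tends to zero a.s. and is bounded by $1/\rho_k$, so $\sum t_k^2D_k^2\to0$ a.s. The middle term of (5.2) thus contributes $o_p(n^{-\nu})$ in norm.

Next consider the bias. If $N_k\ge1$, then $|\omega_k|\le C|f_k|/n$, and otherwise $\omega_k=f_k$. By dominated convergence,

$$n^{2\nu}\,\mathbb E\sum_k\omega_k^2\le Cn^{2\nu-2}\|f\|^2+\sum_kp_k^{-2\nu}f_k^2\,(np_k)^{2\nu}e^{-np_k}\to0.\tag{5.4}$$

There remains $M_n=n^\nu\sum t_kF_ke_k$. Since $nt_k\to1/(p_k\rho_k)$ a.s., Lemma 3.2 gives $P_mM_n\xrightarrow{d}P_m\mathcal S_Y$ for every $m$. For the binomial variable $N_k$ we have $\mathbb E(N_k^{-1}1\{N_k\ge1\})\le2/(np_k)$. Lemma 3.1 and Jensen's inequality therefore give

$$\mathbb P\{\|(I-P_m)M_n\|>t\}\le\frac{Cn^{\alpha-1}}{t^\alpha}\sum_{k>m}\rho_k^{-\alpha}\,\mathbb E\big(N_k^{1-\alpha}1\{N_k\ge1\}\big)\le\frac C{t^\alpha}\sum_{k>m}p_k^{1-\alpha}\rho_k^{-\alpha}.$$

This tends to zero as $m\to\infty$, uniformly in $n$. Hence $M_n\xrightarrow{d}\mathcal S_Y$, and we obtain the following.

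**Theorem 5.1.** Let Assumption 2.2 hold, let $X$ be as in (2.3), and assume (5.1). With $\delta(n)=n^{-2}$ we have $n^{1-1/\alpha}(\widehat f_{\delta(n)}-f)\xrightarrow{d}\mathcal S_Y$ in $\mathbb H$, and the limit is nondegenerate.

**Example 5.1.** Suppose that (1.4) holds, so that $(s/\nu)(1-\gamma)>1$. Take

$$p_k=ck^{-s/\nu},\qquad\rho_k=p_k^{-\alpha/(\alpha+q)}.\tag{5.5}$$

Then $\mathbb E\|X\|^q=\mathbb E\|Y\|^\alpha=\sum_{k\ge1}p_k^{1-\gamma}<\infty$, and (5.1) holds for all $f\in\mathbb W^s$. The bound in (5.4) is at most $C\|f\|_s^2$, and the other bounds involve $f$ only through $\|f\|$. Hence the estimation error is also $O_p(n^{-\nu})$ uniformly for $\|f\|_s\le1$.

**Example 5.2.** Let $\alpha=2$. Every nondegenerate centered Gaussian law on $\mathbb H$ occurs as the limit of $\sqrt n(\widehat f_{\delta(n)}-f)$, for a dense subspace of slopes and a regressor with all moments of order below 2. If its covariance is $\sum\sigma_k^2e_k\otimes e_k$, take $p_k=c2^{-k}\exp(-\sigma_k^{-2})$ and $p_k\rho_k^2=v^2/\sigma_k^2$.

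### 5.2. Optimality of the example

Let $X$ be any nondegenerate regressor with $\mathbb E\|X\|^q<\infty$, and suppose that (1.4) fails. We show that no choice of $a_n,\delta(n)$ gives nonconstant limits in (1.1) for all $f\in\mathbb W^s$.

It suffices to prove this for a larger $s$ and a smaller $q$. If $s\le\nu$, increase $s$ to slightly above $\nu$, so that (1.4) still fails. Then decrease $q$ until

$$\gamma=1-\nu/s\in(0,1).\tag{5.6}$$

*Step 1: a subspace on which the sample is small.* Let $m=m(n)\asymp n^{\nu/s}=n^{1-\gamma}$. Let $\Pi$ project onto those vectors in $P_m\mathbb H$ that are orthogonal to the $\lfloor m/2\rfloor$ regressors of largest norm. Its rank is at least $m/2$.

Since $n/m\to\infty$, for each $t>0$ the expected number of $i$ with $\|X_i\|^q>tn/m$ is $o(m)$. Hence $\max_i\|\Pi X_i\|=o_p((n/m)^{1/q})$. We have $1/q-\nu=1/\gamma-1>0$ and $(n/m)^{1/\gamma-1}\asymp m$. Therefore

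$$\Big(\frac1n\sum_i\|\Pi X_i\|^{1/\nu}\Big)^\nu\le\max_i\|\Pi X_i\|^{1-q\nu}\Big(\frac1n\sum_i\|X_i\|^q\Big)^\nu=o_p(m).\tag{5.7}$$

*Step 2: the normalization.* Suppose now that sequences $a_n,\delta(n)$ as above exist. Put $w_i=n^{-1}(\delta I+\widehat\Sigma)^{-1}(X_i-\bar X)$ and $B_n=\delta(\delta I+\widehat\Sigma)^{-1}$. Then $0\le B_n\le I$ and, since $\sum w_i=0$,

$$\widehat f_\delta-f=U_n-B_nf,\qquad U_n=\sum_i\varepsilon_iw_i,\qquad I-B_n=\sum_i\langle X_i,\cdot\rangle w_i.\tag{5.8}$$

Taking $f=0$ shows that $a_nU_n$ has a nonconstant limit $\mathcal H$. We claim that $\liminf a_n/n^\nu>0$.

Let $V_j=X_{2j}-X_{2j-1}$. For $k,R\in\mathbb N$, almost surely

$$\widehat u=\frac1n\sum_{j\le n/2}\langle V_j,e_k\rangle1\{\|V_j\|\le R\}V_j\ \to\ u_{k,R}=\tfrac12\mathbb E\big(\langle V_1,e_k\rangle1\{\|V_1\|\le R\}V_1\big).$$

We can write $\widehat u=n^{-1}\sum_jg_j(X_j-\bar X)$, where the $g_j$ depend only on the regressors, $|g_j|\le R$ and $\sum g_j=0$. The ridge hat matrix $L=(\langle w_i,X_j-\bar X\rangle)_{i,j}$ is a symmetric contraction. Hence

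$$\|Lg\|_{\ell^\alpha}\le n^{1/\alpha-1/2}\|g\|_{\ell^2}\le Rn^{1/\alpha}.$$

By Lemma 3.1, $\langle U_n,\widehat u\rangle=n^{-1}\sum_i\varepsilon_i(Lg)_i=O_p(n^{-\nu})$.

If $a_n/n^\nu\to0$ along a subsequence, then $\mathcal H$ is a.s. orthogonal to every $u_{k,R}$. A vector $x$ orthogonal to all of them satisfies $\mathbb E(\langle V_1,x\rangle^21\{\|V_1\|\le R\})=0$ for all $R$. Then $\langle X,x\rangle$ is constant, so $x=0$. This would give $\mathcal H=0$, and the claim follows.

Consequently $n^\nu U_n$ is bounded in probability, and by (5.8) so is $n^\nu B_nf$ for each $f\in\mathbb W^s$. The second inequality in (3.2) then gives

$$n^\nu|w|_\alpha=O_p(1).\tag{5.9}$$

*Step 3: a trace inequality.* For $M\in\mathbb N$ consider the sets

$$\Big\{f\in\mathbb W^s:\ \sup_n\mathbb P\{n^\nu\|B_nf\|>M\}\le\tfrac1{24}\Big\}.$$

They cover $\mathbb W^s$ and are closed by Fatou's lemma. By Baire's theorem one of them contains a ball. Taking differences of points in that ball, we find $M'$ such that $\mathbb P\{n^\nu\|B_nf\|>M'\}\le1/12$ for all $n$ and all $f$ with $\|f\|_s\le1$.

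Take $m=\lfloor(n^\nu/(24M'))^{1/s}\rfloor$, and apply this bound to $f=k^{-s}e_k$ for $k\le m$. Since $\|B_n\|\le1$, we get $\mathbb E\|B_ne_k\|\le1/24+1/12=1/8$. By Markov's inequality, $\operatorname{tr}(P_mB_n)\le m/4$ with probability at least $1/2$.

Because $B_n\ge0$, we have $\operatorname{tr}(\Pi B_n)\le\operatorname{tr}(P_mB_n)$. On the event just described, (5.8) and Hölder's inequality give

$$\frac m4\le\operatorname{tr}\{\Pi(I-B_n)\}=\sum_i\langle\Pi X_i,w_i\rangle\le n^\nu|w|_\alpha\Big(\frac1n\sum_i\|\Pi X_i\|^{1/\nu}\Big)^\nu.$$

By (5.7) and (5.9) the right side is $o_p(m)$, a contradiction. Together with Example 5.1 this proves the following.

**Theorem 5.2.** Let Assumption 2.2 hold, and let $q,s\in(0,\infty)$. The following are equivalent.

(i) There are a nondegenerate regressor with $\mathbb E\|X\|^q<\infty$ and sequences $a_n,\delta(n)$, not depending on $f$, such that (1.1) holds with a nonconstant limit for every $f\in\mathbb W^s$.

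(ii) Statement (i) holds with $a_n=n^{1-1/\alpha}$, $\delta(n)=n^{-2}$ and a nondegenerate $\alpha$-stable limit that does not depend on $f$.

(iii) Condition (1.4) holds.

Now let $1\le p\le2$ and $1/p+1/q>1$. If $p=2$, take normal errors. If $p<2$, take symmetric $\alpha$-stable errors with $p<\alpha<2$ and $1/\alpha+1/q>1$. In both cases (1.4) holds for large $s$. If instead $1/p+1/q\le1$, then $q\ge2$ and Corollary 4.1 applies.

**Corollary 5.1.** Let $1\le p\le2$ and $0<q<\infty$. There is a model satisfying Assumption 2.1, with $\mathbb E|\varepsilon|^p<\infty$ and $\mathbb E\|X\|^q<\infty$, in which (1.1) holds with a nondegenerate limit, if and only if $1/p+1/q>1$.

### 5.3. A lower bound for arbitrary estimators

Let $\varepsilon$ be $N(0,v^2)$, so that $\nu=1/2$ and (1.4) becomes $2s(2-q)>2+q$. Suppose that this fails and that $\mathbb E\|X\|^q<\infty$. As before we may assume (5.6), and for a lower bound we may treat $\beta$ as known.

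Fix $M>0$ and $A>12M^2$, and put $m=\lfloor(n/A)^{1/(2s)}\rfloor$. Give $f$ the centered Gaussian prior on $P_m\mathbb H$ with covariance $(2m^{2s+1})^{-1}P_m$. Under this prior $\|f\|_s\le1$ with probability tending to 1. The posterior is Gaussian on $P_m\mathbb H$, with precision operator

$$J=2m^{2s+1}P_m+v^{-2}\sum_iP_mX_i\otimes P_mX_i,\qquad2m^{2s+1}\le2mn/A.$$

By (5.7), the operator $\sum_i\Pi X_i\otimes\Pi X_i$ has trace $o_p(nm^2)$. It acts on a space of dimension at least $m/2$, so at least $m/4$ of its eigenvalues there are at most $4/m$ times this trace. By the min–max principle, with probability tending to 1 at least $m/4$ eigenvalues of $J$ are at most $3mn/A$.

A Gaussian measure gives no ball more mass than the ball of equal radius about its mean (Anderson (1955)). On the event above, every ball of radius $M/\sqrt n$ therefore has posterior probability at most

$$\mathbb P\{\chi^2_{\lceil m/4\rceil}\le3mM^2/A\}.$$

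This tends to zero because $3M^2/A<1/4$. Averaging over the data and discarding the prior mass outside the unit ball gives the first assertion below. The second comes from Example 5.1.

**Theorem 5.3.** Let the errors be normal, and let $q,s\in(0,\infty)$. If $2s(2-q)\le2+q$, then for every regressor with $\mathbb E\|X\|^q<\infty$ and every $M>0$,

$$\inf_{T_n}\ \sup_{\|f\|_s\le1}\mathbb P_f\{\sqrt n\,\|T_n-f\|>M\}\to1,$$

where the infimum is over all estimators. If $2s(2-q)>2+q$, then the regressor (2.3), with the choice (5.5), has a moment of order $q$, and the Tikhonov estimator with $\delta(n)=n^{-2}$ is $\sqrt n$-consistent uniformly for $\|f\|_s\le1$.
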